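\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amsthm,amsfonts,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{mainthmA}{Theorem A}
\newtheorem*{mainthmB}{Theorem B}
\newtheorem*{mainthmC}{Theorem C}
\newtheorem*{mainthmD}{Theorem D}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Cost of Width in the Continuum Limit of the Linear Geometric Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

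\begin{abstract}
The linear geometric flow balances the layers of a Deep Linear Network (DLN) without changing their product. Pfaff and Uhlenbeck found a candidate for its infinite-depth limit and showed that, at each fixed width $n$, it is a smooth vector field on a space of connections. We determine how far this picture is uniform in $n$ when matrices are measured in operator norm. Suppose the connection and its total variation are bounded, and the partial products have condition number at most $\kappa$. If $\kappa<1+\sqrt2$, the vector field is bounded independently of $n$. If $\kappa>1+\sqrt2$, it can grow like a power of $n$. The optimal exponent $\alpha(\kappa)$ is given by a trace inequality, and $\frac12-\alpha(\kappa)$ is of order $1/\kappa$. The same exponent governs the depth $N$ needed to see the limit. For $0<\beta<\alpha(\kappa)$ we construct uniformly smooth data with an explicit continuum solution, which the flow at depth $N$ misses by a constant times $\min(1,n^\beta/N)$. For $\beta>\alpha(\kappa)$ and $N\gg n^\beta$, the error is $O(n^\beta/N)$ along every continuum solution of bounded duration and length that keeps the above bounds.
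\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In November 2026 Pfaff and Uhlenbeck \cite{PU} proposed a gauge theory on the interval as the infinite-depth limit of the Deep Linear Network (DLN). A DLN of depth $N$ and width $n$ is a product $W_N\cdots W_1$ of invertible $n\times n$ matrices. In their limit the layers come from a connection $a\colon[0,1]\to\gl(n,\CC)$ through $W_p=I+\frac1N a(\frac pN)$, and the partial products become the solution of $X'=aX$, $X(0)=I$. No further gauge theory is needed for what follows.

Many networks have the same product, and a regularizing flow moves among them toward the balanced ones, where the moment map vanishes. Lindsey and Menon \cite{LM} studied the gradient flow of $\sum_p\Tr W_p^*W_p$ on the set of networks with a given product, in the induced Euclidean metric. They proved that the moment map decays at an exponential rate that depends on neither $N$ nor $n$. In \cite{PU} this is called the \emph{linear geometric flow}, and it is the flow recommended there for large $N$. Its formal limit is
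\begin{equation}\label{eq:PU}
\begin{gathered}
\frac{\mathrm d}{\mathrm ds}a=2(v-a),\qquad v-a=\Big[\frac{\mathrm d}{\mathrm dx}-a,\ \tau\Big],\qquad \tau(0)=\tau(1)=0,\\
\Big[\frac{\mathrm d}{\mathrm dx}+a^*,\ v+a^*\Big]=0 .
\end{gathered}
\end{equation}
Theorem E of \cite{PU} says that \eqref{eq:PU} defines a smooth vector field on $H^1$, and Conjecture 4.12 there says that the finite flows converge to its flow.

Both statements are made at a fixed width. Networks are often wider than they are deep, so one would like versions whose constants do not depend on $n$. There is reason to hope for this. Besides the uniform rate of \cite{LM}, there are the theorems of Hayou and Yang \cite{HY}, who showed that the width and depth limits commute for residual networks at random initialization, and of Zhang and Hayou \cite{ZH}, who did so for linear residual networks over a fixed number of training steps.

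We show that, for the linear geometric flow, the hope is justified up to a sharp threshold and fails beyond it. We use the operator norm $|\cdot|$, since it measures what a layer can do to an input. Put $\|a\|=\sup_x|a(x)|$ and
$$\cond(a)=\max_x|X(x)|\,|X(x)^{-1}|,$$
and let $\mA_n(\kappa,R)$ be the set of $H^1$ connections of width $n$ with
$$\cond(a)\le\kappa,\qquad \|a\|+\int_0^1|a'|\dd x\le R .$$
The velocity in \eqref{eq:PU} is an orthogonal projection for the Hilbert--Schmidt inner product. On $\mA_n(\kappa,R)$ this bounds its operator norm by $C\sqrt n$. The question is how much of the factor $\sqrt n$ is really there.

We now go through the sections in order. Section \ref{s2} writes the flow in one form, first for finite $N$ and then for $N=\infty$. Everything in that form is uniform in the width except the solution of one linear matrix equation.

Section \ref{s3} finds the exponent that controls this equation. For $\kappa\ge1$ and $0\le\theta\le\frac12$, let
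\begin{equation}\label{eq:mu}
\mu_\kappa(\theta)=\inf\ \re\Tr\big(A\rho^\theta B\rho^{1-\theta}\big),\qquad
\alpha(\kappa)=\inf\{\theta\in(0,\tfrac12]\mid \mu_\kappa(\theta)>0\}.
\end{equation}
The first infimum is over Hermitian matrices of all sizes with $\kappa^{-1}I\le A,B\le\kappa I$, $\rho>0$ and $\Tr\rho=1$.

\begin{mainthmA}[Theorem \ref{thm:alpha}]
We have $\alpha(\kappa)=0$ if and only if $\kappa\le1+\sqrt2$. For $\kappa>1+\sqrt2$,
$$\frac12-\frac{\sqrt3}{\sqrt2\,(\kappa-\kappa^{-1})}\ \le\ \alpha(\kappa)\ \le\ \frac12-\frac1{\sqrt2\,(\kappa-1)} .$$
\end{mainthmA}

\begin{mainthmB}[Theorem \ref{thm:upper}]
Let $\alpha(\kappa)<\beta\le\frac12$, or let $\beta=0$ and $\kappa<1+\sqrt2$. There is $C=C(\kappa,R,\beta)$ with the following properties.
\begin{itemize}
\item[(a)] On $\mA_n(\kappa,R)$ the velocity in \eqref{eq:PU} has norm at most $Cn^\beta$.
\item[(b)] Suppose a solution of \eqref{eq:PU} stays in $\mA_n(\kappa,R)$, and its duration and its length in the norm $\|\cdot\|$ are at most $R$. If $N\ge Cn^\beta$, the flow at depth $N$ with the sampled initial data satisfies
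$$\max_p\big|N(W_p(s)-I)-a(p/N,s)\big|\le Cn^\beta/N .$$
\end{itemize}
\end{mainthmB}

Our main results say that $\alpha(\kappa)$ cannot be lowered in either part. The examples are built in Section \ref{s4}, and the flows are run on them in Section \ref{s5}. We call a family of connections \emph{uniformly smooth} if the connections, and their $x$-derivatives of each order, are bounded in operator norm over the family. These bounds, like the constant $c>0$ below, depend on $\kappa$ and $\beta$.

\begin{mainthmC}[Theorem \ref{thm:depth} abbreviated]
Let $\kappa>1+\sqrt2$ and $0<\beta<\alpha(\kappa)$. There is a uniformly smooth family of connections $a=h+u$, with $h$ Hermitian and $u$ skew-Hermitian, indexed by all large $n$ and $N$, such that the solution of \eqref{eq:PU} is
$$a(s)=e^{-4s}h+u,\qquad \cond(a(s))\le\kappa .$$
This solution vanishes on $[0,1/N]$ for all $s$. Yet the flow at depth $N$ satisfies
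$$N\,|W_1(s)-I|\ \ge\ c\min(1,\,n^\beta/N)\quad\text{for some }s\le1 .$$
\end{mainthmC}

\begin{mainthmD}[Theorem \ref{thm:speed} abbreviated]
Let $\kappa>1+\sqrt2$ and $0<\beta<\alpha(\kappa)$. There is a uniformly smooth family of connections with $\cond(a)\le\kappa$, one for each large $n$, at which the velocity in \eqref{eq:PU} has norm at least $n^\beta$. The solution moves a distance at least $c$ within time $n^{-\beta}$.
\end{mainthmD}

In particular, no fixed power of $n$ below $\sqrt n$ gives enough depth for all uniformly smooth families. At infinite width, both the existence and the uniqueness of $v$ in \eqref{eq:PU} can fail for every $\kappa>1+\sqrt2$ (Corollary \ref{cor:infinite}).

The closest earlier work that we know is in operator theory. Our linear equation involves an average of maps $Q\mapsto AQB$ with $A,B>0$. Such a map is positive on Hilbert--Schmidt operators. Magajna \cite{Mag} discovered that a sum of three of them can nevertheless have any complex number as an eigenvalue on the bounded operators of an infinite-dimensional Hilbert space; see also \cite{ST}. Our examples are a quantitative, finite-dimensional form of his phenomenon, and we use his device of placing $A$ and $B$ in two diagonal blocks. The number $1+\sqrt2$ comes from the case $\theta=0$ of \eqref{eq:mu}, which is Strang's criterion \cite{Str} for the positivity of $AB+BA$. The approximate null vector in Section \ref{s4} is modeled on the embezzling states of van Dam and Hayden \cite{vDH}. The upper bound uses the standard test for $L^q$-dissipativity, as in \cite{CM}, and $1/\alpha(\kappa)$ plays the part that the Meyers exponent \cite{Mey} plays for elliptic equations. What we add is the exact exponent, its realization by networks, and the passage from the linear equation to the nonlinear flows.

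Some comments on the scope of these results are in order. They do not contradict Conjecture 4.12 of \cite{PU}. At a fixed width, Theorem B confirms it on every compact interval of existence. The lower bounds are worst-case statements about the regularizing flow alone, and they say nothing about random initializations. We also do not have a closed formula for $\alpha(\kappa)$ above the threshold.

Finally, the results bear on the choice of a flow. Lemma 4.10 of \cite{PU} constructs a second vector field with the same decay of the moment map, which is then set aside because it is not the formal limit of the finite flows. Its speed is bounded independently of the width for every $\kappa$ (Proposition \ref{prop:other}). So the large speeds come from the Euclidean projection, and are not forced by the rate of balancing.

\section{The linear geometric flow at finite and infinite depth}\label{s2}

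A dot denotes $\frac{\mathrm d}{\mathrm ds}$, a prime denotes $\frac{\mathrm d}{\mathrm dx}$, and $X^{-*}=(X^*)^{-1}$. For $2\le q\le\infty$, let $|Q|_q$ be the Schatten norm, that is, the $\ell^q$ norm of the singular values. Thus $|Q|=|Q|_\infty\le|Q|_q\le n^{1/q}|Q|$. For matrix functions, $\|a\|_q=\sup_x|a(x)|_q$.

At depth $N$ the linear geometric flow \cite[Definition 4.6]{PU} is
\begin{equation}\label{eq:finite}
\dot W_p=-2(W_p-V_p),
\end{equation}
where $V$ is the component of $W$ normal to the manifold on which $W_N\cdots W_1$ is constant. It exists for all $s\ge0$, because this manifold is closed and $\sum\Tr W_p^*W_p$ does not increase. Write $X_p=W_p\cdots W_1$ and $X_0=I$.

\begin{df}\label{df:depth}
A \emph{connection of depth $N$} is a step function equal to $a_p$ on the cell $(\frac{p-1}N,\frac pN]$, with $W_p=I+a_p/N$ invertible. We count $x=0$ in the first cell. On the $p$th cell put
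$$X^+=X_p,\qquad X^-=X_{p-1},\qquad r(a)=N(W_p-W_p^{-*})=a_p+a_p^*W_p^{-*}.$$
A \emph{connection of depth $\infty$} is a continuous matrix function $a$. For it we put $X^+=X^-=X$ and $r(a)=a+a^*$. Its \emph{sample} $a^N$ is the connection of depth $N$ with $a_p=a(p/N)$. At any depth, for a constant matrix $Q$, set
$$\Phi_aQ=(X^+)^{-*}Q(X^-)^*,$$
$$T_aQ=\int_0^1(X^+)^{-1}(\Phi_aQ)X^-\dd x,\qquad \Psi(a)=\int_0^1(X^+)^{-1}r(a)X^-\dd x .$$
\end{df}

The operator $T_a$ is an average of maps $Q\mapsto AQB$ with $A,B>0$. It is therefore positive definite for the Hilbert--Schmidt inner product. At depth $\infty$,
\begin{equation}\label{eq:T}
T_aQ=\int_0^1H^{-1}QH\dd x,\qquad H=X^*X .
\end{equation}

\begin{prop}\label{prop:form}
The flows \eqref{eq:finite} and \eqref{eq:PU} are both given by
\begin{equation}\label{eq:flow}
\dot a=2\big(\Phi_aQ-r(a)\big),\qquad\text{where}\quad T_aQ=\Psi(a).
\end{equation}
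\end{prop}

\begin{proof}
We start with finite $N$. Since $X_N^{-1}\dot X_N=\sum_pX_p^{-1}\dot W_pX_{p-1}$, a vector $\dot W$ is tangent exactly when this sum vanishes. The normal vectors are therefore those of the form $X_p^{-*}\tilde QX_{p-1}^*$. Writing $\tilde Q=I+Q/N$ gives $V_p=W_p^{-*}+\frac1N\Phi_aQ$. Substitution in \eqref{eq:finite} gives the first equation of \eqref{eq:flow}, and tangency gives the second.

At depth $\infty$, the solutions of the last equation in \eqref{eq:PU} are $v+a^*=X^{-*}QX^*$. Hence $v-a=\Phi_aQ-r(a)$. We have $(X^{-1}\tau X)'=X^{-1}(\tau'-[a,\tau])X$, so a $\tau$ vanishing at both ends exists exactly when $\int_0^1X^{-1}(v-a)X\dd x=0$. This is the equation $T_aQ=\Psi(a)$.
\end{proof}

\begin{lem}\label{lem:lip}
Let $2R\le N\le\infty$. The following hold with $C$ depending only on $R$.
\begin{itemize}
\item[(a)] Suppose $a$ and $\tilde a$ have depth $N$ and $\|a\|,\|\tilde a\|\le R$. Then $X^\pm$ and their inverses are bounded by $C$. For $\frac1q=\frac1{q_1}+\frac1{q_2}$,
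\begin{align*}
\|r(a)-r(\tilde a)\|_q+|\Psi(a)-\Psi(\tilde a)|_q&\le C\|a-\tilde a\|_q,\\
\|(\Phi_a-\Phi_{\tilde a})Q\|_q+|(T_a-T_{\tilde a})Q|_q&\le C\|a-\tilde a\|_{q_1}|Q|_{q_2}.
\end{align*}
\item[(b)] Suppose $a\in H^1$ and $\|a\|+\int_0^1|a'|\le R$. Then, with functions evaluated at any of the points $p/N$,
\begin{align*}
|r(a^N)-r(a)|+|\Psi(a^N)-\Psi(a)|&\le C/N,\\
|(\Phi_{a^N}-\Phi_a)Q|_q+|(T_{a^N}-T_a)Q|_q&\le C|Q|_q/N .
\end{align*}
\end{itemize}
\end{lem}

\begin{proof}
A product of consecutive layers and its inverse have norm at most $e^{2R}$. Replacing the layers one at a time, or using variation of constants if $N=\infty$, shows that $X^\pm$ and $(X^\pm)^{-1}$ are Lipschitz in $a$ in each norm $\|\cdot\|_q$. The same holds for $r(a)=a+a^*(I+a^*/N)^{-1}$. H\"older's inequality now gives (a).

The transport of $X'=aX$ across the $p$th cell differs from $I+a(p/N)/N$ by at most $N^{-1}\int_{\rm cell}|a'|+CN^{-2}$. Summing over cells shows that the functions $X^\pm$ of $a^N$ are within $C/N$ of $X$, and likewise for the inverses. Also $|r(a^N)-r(a)|$ is at most $C/N$ at the points $p/N$, and its integral is at most $C/N$. This gives (b).
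\end{proof}

At a fixed width, \eqref{eq:flow} is thus an ordinary differential equation on continuous connections which is Lipschitz on bounded sets. Its solutions continue as long as $\|a\|$ stays bounded. They preserve $H^1$, since
\begin{equation}\label{eq:deriv}
\dot a'=-2[a^*,\Phi_aQ]-2(a+a^*)' .
\end{equation}
By Lemma \ref{lem:lip}, the width can enter only through $T_a^{-1}$.

\section{The critical exponent and the upper bounds}\label{s3}

We write $\langle A,B\rangle_\theta=\re\Tr(A\rho^\theta B\rho^{1-\theta})$, and first record the shape of the function $\mu_\kappa$ in \eqref{eq:mu}. It is finite by H\"older's inequality.

\begin{lem}\label{lem:concave}
The function $\mu_\kappa$ is concave on $[0,\frac12]$, and $\mu_\kappa(\frac12)=\kappa^{-2}$. It is negative on $(0,\alpha(\kappa))$ and positive on $(\alpha(\kappa),\frac12]$.
\end{lem}

\begin{proof}
The function $\re\Tr(A\rho^zB\rho^{1-z})$ is bounded and harmonic on vertical strips. On the line $z=\theta+iy$ it is at least $\mu_\kappa(\theta)$, because $\rho^{iy}B\rho^{-iy}$ has the same spectrum as $B$. The minimum principle on a strip gives concavity. Since $\rho^{1/2}B\rho^{1/2}\ge\kappa^{-1}\rho$, we have $\langle A,B\rangle_{1/2}\ge\kappa^{-2}$, with equality for $A=B=\kappa^{-1}I$. By concavity, $\mu_\kappa(\theta)\ge0$ implies that $\mu_\kappa>0$ on $(\theta,\frac12]$. The last assertion follows.
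\end{proof}

\begin{thm}\label{thm:alpha}
If $\kappa<1+\sqrt2$, then $\mu_\kappa(0)>0$. If $\kappa\le1+\sqrt2$, then $\alpha(\kappa)=0$. If $\kappa>1+\sqrt2$, then $\alpha(\kappa)>0$ and
$$\frac12-\frac{\sqrt3}{\sqrt2\,(\kappa-\kappa^{-1})}\ \le\ \alpha(\kappa)\ \le\ \frac12-\frac1{\sqrt2\,(\kappa-1)} .$$
\end{thm}

\begin{proof}
Let $\sigma=1-2\theta\in(0,1]$. In a basis where $\rho$ is diagonal,
\begin{equation}\label{eq:cosh}
\langle A,B\rangle_\theta=\sum_{i,j}\re\big(A_{ij}\overline{B_{ij}}\big)\sqrt{\rho_i\rho_j}\,\cosh(\sigma y_{ij}),\qquad y_{ij}=\tfrac12\log(\rho_i/\rho_j).
\end{equation}

We begin with positivity. Rescale so that $I\le A,B\le\kappa^2I$, and let $A_\pm=\frac12(A\pm B)$. Then $\langle A,B\rangle_\theta=\langle A_+,A_+\rangle_\theta-\langle A_-,A_-\rangle_\theta$. Use $\cosh\sigma y\ge1$ in the first term and $\cosh\sigma y\le1-\sigma^2+\sigma^2\cosh y$ in the second. This gives
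$$\langle A,B\rangle_\theta\ge(1-\sigma^2)\langle A,B\rangle_{1/2}+\sigma^2\big(\langle A_+,A_+\rangle_{1/2}-\Tr\rho A_-^2\big).$$
Write $\Tr\rho A_+=1+z$, so that $z\ge0$. From $\langle A-I,B-I\rangle_{1/2}\ge0$ we get $\langle A,B\rangle_{1/2}\ge1+2z$. By Cauchy--Schwarz, both $\langle A_+,A_+\rangle_{1/2}$ and $\Tr\rho A_+^2$ are at least $(1+z)^2$. We also have $A_-^2=\frac12(A^2+B^2)-A_+^2$ and $A^2\le(\kappa^2+1)A-\kappa^2I$, and the same for $B$. Hence $\Tr\rho A_-^2\le(\kappa^2-1)z-z^2$. Altogether,
$$\langle A,B\rangle_\theta\ \ge\ 1-\big(\sigma^2(\kappa^2-1)-2\big)z+2\sigma^2z^2 .$$
Suppose $\sigma(\kappa-1)<\sqrt2$. Squaring $\sigma\kappa<\sigma+\sqrt2$ gives $\sigma^2(\kappa^2-1)-2<2\sqrt2\,\sigma$. The quadratic then has a positive minimum on $z\ge0$, so $\mu_\kappa(\theta)>0$. This proves the first two assertions and the upper bound on $\alpha$.

For the other direction, let $\lambda=(\kappa^2-1)/(\kappa^2+1)$, and suppose that some $y>0$ satisfies
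\begin{equation}\label{eq:crit}
\lambda^{-2}-1=\frac4{(\kappa-\kappa^{-1})^2}\ \le\ \frac{\sinh^2\sigma y}{1+\cosh y\cosh\sigma y}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:crit2}
\frac{1+\cosh y\cosh\sigma y}{\cosh y+\cosh\sigma y}-\lambda^2\cosh\sigma y\ \le\ 0 .
\end{equation}
Put $w=\sinh y/(\cosh y+\cosh\sigma y)$. By \eqref{eq:crit2}, $\lambda^2\ge\cosh y/(\cosh y+\cosh\sigma y)\ge w^2$. Take $\rho$ proportional to $\diag(e^y,e^{-y})$, and take $A$ and $B$ proportional to the two matrices
$$\begin{pmatrix}1-w&\pm\sqrt{\lambda^2-w^2}\\ \pm\sqrt{\lambda^2-w^2}&1+w\end{pmatrix}.$$
Their eigenvalues $1\pm\lambda$ have ratio $\kappa^2$, so they can be scaled to be admissible in \eqref{eq:mu}. By \eqref{eq:cosh}, $\langle A,B\rangle_\theta$ is a positive multiple of
$$(1+w^2)\cosh y-2w\sinh y-(\lambda^2-w^2)\cosh\sigma y,$$
which equals the left side of \eqref{eq:crit2}. So \eqref{eq:crit} implies $\alpha(\kappa)\ge\frac12(1-\sigma)$.

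When $\kappa>1+\sqrt2$, the left side of \eqref{eq:crit} is less than $1$. At $\sigma=1$ the right side tends to $1$ as $y\to\infty$. By continuity, \eqref{eq:crit} holds for some $y$ and some $\sigma<1$, and so $\alpha(\kappa)>0$.

Finally take $y=2$, so that $\cosh y<4$. Comparing Taylor coefficients gives $6\sinh^2z\ge z^2(1+4\cosh z)$. The right side of \eqref{eq:crit} is therefore at least $4\sigma^2/6$, and we may take $\sigma=\sqrt6/(\kappa-\kappa^{-1})$ if this is at most $1$. If it exceeds $1$, the claimed lower bound is negative.
\end{proof}

\begin{prop}\label{prop:inverse}
If $a$ has depth $\infty$ and $\cond(a)\le\kappa$, then $|T_aQ|_q\ge\mu_\kappa(1/q)\,|Q|_q$ for $2\le q\le\infty$.
\end{prop}

\begin{proof}
Multiplying $H(x)$ by a positive number does not change \eqref{eq:T}. So we may assume its spectrum lies in $[\kappa^{-1},\kappa]$. Let $q<\infty$ and $|Q|_q=1$, and write the singular value decomposition as $Q=U_1\rho^{1/q}U_2^*$, with $\Tr\rho=1$. The matrix $Q^\sharp=U_2\rho^{1-1/q}U_1^*$ has norm $1$ in the dual Schatten class. Hence
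$$|T_aQ|_q\ge\re\Tr\big((T_aQ)Q^\sharp\big)=\int_0^1\big\langle U_1^*H^{-1}U_1,\ U_2^*HU_2\big\rangle_{1/q}\dd x\ \ge\ \mu_\kappa(1/q).$$
A singular $\rho$ is covered by continuity. For $q=\infty$, let $q\to\infty$ and use the concavity of $\mu_\kappa$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $\alpha(\kappa)<\beta\le\frac12$, or let $\beta=0$ and $\kappa<1+\sqrt2$. There is $C=C(\kappa,R,\beta)$ such that the following hold.
\begin{itemize}
\item[(a)] The velocity in \eqref{eq:PU} satisfies $\|\dot a\|\le Cn^\beta$ on $\mA_n(\kappa,R)$.
\item[(b)] Let $a(s)\in\mA_n(\kappa,R)$ solve \eqref{eq:PU} for $0\le s\le s_1$, where $s_1\le R$ and $\int_0^{s_1}\|\dot a\|\dd s\le R$. Let $a_N(s)$ be the solution of depth $N$ starting at the sample of $a(0)$. If $N\ge Cn^\beta$, then $\|a_N(s)-a(s)^N\|\le Cn^\beta/N$ on $[0,s_1]$.
\end{itemize}
\end{thm}

\begin{proof}
Let $q=1/\beta$. In both cases $\mu_\kappa(\beta)>0$, so $T_a^{-1}$ is bounded by $C$ in the norm $|\cdot|_q$. Thus $|Q|\le|Q|_q\le Cn^\beta|\Psi(a)|\le Cn^\beta$, which proves (a).

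For (b), let $\mathcal E(s)=\|a_N(s)-a(s)^N\|_q$, and work on an interval where $\mathcal E\le\delta$. By Lemma \ref{lem:lip}, the operators $T_{a_N}$ and $T_a$ differ by at most $C(\delta+1/N)$ in the norm induced by $|\cdot|_q$. For a small fixed $\delta$ and large $N$, it follows that $T_{a_N}^{-1}$ is bounded too. The matrices $Q_N$ and $Q$ of the two flows satisfy
$$T_{a_N}(Q_N-Q)=\Psi(a_N)-\Psi(a)-(T_{a_N}-T_a)Q .$$
Both parts of Lemma \ref{lem:lip}, with $q_1=q$ and $q_2=\infty$, now give
$$|Q_N-Q|_q\le C(1+|Q|)\big(\mathcal E+n^\beta/N\big).$$
By \eqref{eq:flow} and the same lemma, this also bounds the difference of the two velocities at the points $p/N$. At $x=0$, equation \eqref{eq:flow} reads $Q=\frac12\dot a+r(a)$, so $\int_0^{s_1}(1+|Q|)\dd s\le C$. Gronwall's inequality gives $\mathcal E\le Cn^\beta/N$. This is less than $\delta$ once $N/n^\beta$ is large enough, so the estimate continues to $s_1$.
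\end{proof}

\begin{rmk}
Below the threshold, part (b) needs only a hypothesis on the initial data if the time is short. Suppose $a(0)\in\mA_n(\kappa,R)$ and $\kappa<\kappa_1<1+\sqrt2$. By (a), Lemma \ref{lem:lip} and \eqref{eq:deriv}, the solution stays in $\mA_n(\kappa_1,2R)$, with bounded speed, for a time independent of $n$. On that interval the error is $O(1/N)$ uniformly in the width.
\end{rmk}

\section{The construction of the examples}\label{s4}

Fix $\kappa>1+\sqrt2$ and $0<\beta<\alpha(\kappa)$. From here through Corollary \ref{cor:infinite}, constants depend only on $\kappa$ and $\beta$, and $O(\cdot)$ refers to the operator norm. We first build a connection $a_0$ for which $T_{a_0}$ nearly has a kernel. We then modify it so that the right side $\Psi$ excites the near kernel.

Choose $\theta_0<\alpha(\kappa)<1/q<\frac12$ so close together that $2\theta_0-1/q>\beta>1/q-\theta_0$. By Lemma \ref{lem:concave}, there are admissible $A,B,\rho$ with $\langle A,B\rangle_{\theta_0}<0$. We take $\rho$ diagonal. We may take $A$ and $B$ real, by replacing each complex entry by the usual real $2\times2$ block and renormalizing $\rho$. Let $m$ be the resulting size. After a small perturbation, the spectra of $A$ and $B$ lie in the open interval $(\kappa^{-1},\kappa)$, and $\rho_i=M_i/M$ with positive integers $M_i$ and $M$.

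Let $\phi\colon[0,1]\to[0,1]$ be smooth and vanish near both ends. For $0<\ell<1$, cut $[0,\ell]$ into four equal intervals $J_1,\dots,J_4$. Let $\zeta\colon[0,\ell]\to[0,\frac12]$ be smooth, equal to $0$ near $J_1$ and near $\ell$, and equal to $\frac12$ near $J_3$. Put
$$g(\theta)=\int_0^\ell e^{2\zeta}\dd x+(1-\ell)\int_0^1\Tr\big(A^{\phi(y)}\rho^\theta B^{\phi(y)}\rho^{1-\theta}\big)\dd y .$$
Take $\ell$ small and $\phi=1$ on most of $[0,1]$, so that $g(\theta_0)<0$. Since $A^\phi$ and $B^\phi$ are admissible, $g(1/q)>0$. We fix a zero $\theta\in(\theta_0,1/q)$ of $g$. Then
\begin{equation}\label{eq:exps}
g(\theta)=0,\qquad 2\theta-1/q>\beta>1/q-\theta>0 .
\end{equation}
None of these choices involves the width.

Next we divide the coordinates into groups. Choose $\chi\colon\ZZ/M\to\{1,\dots,m\}$ taking the value $i$ exactly $M_i$ times. For each $\nu\in\ZZ/M$, give the positive integer $j$ the color $\chi(j+\nu)$, and let $j_\nu(l,i)$ be the $l$th positive integer of color $i$. Any $M$ consecutive integers contain exactly $M_i$ of color $i$, so
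\begin{equation}\label{eq:colors}
|j_\nu(l,i)-l/\rho_i|<M,\qquad l\le j_\nu(l,i)\le Ml .
\end{equation}
For fixed $\nu$, the ordered \emph{groups} $(j_\nu(l,1),\dots,j_\nu(l,m))$, $l\ge1$, partition the positive integers.

Let $n=2k$, and let $\varepsilon$ be one of the $2^m$ diagonal $m\times m$ sign matrices. Define $A_{\nu\varepsilon}$ on $\CC^k$ to act as $\varepsilon A\varepsilon$ on each group contained in $\{1,\dots,k\}$, and as the identity on the remaining coordinates. Define $B_{\nu\varepsilon}$ in the same way. On $\CC^n=\CC^k\oplus\CC^k$ write
$$\Pi=\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad \widehat G=\begin{pmatrix}0&G\\0&0\end{pmatrix}.$$
We call $\widehat G$ a \emph{corner matrix}.

\begin{df}\label{df:base}
Cut $[\ell,1]$ into $2^mM$ equal intervals $J_{\nu\varepsilon}$, each with an affine coordinate $y\in[0,1]$. Set
$$H_0=e^{2\zeta\Pi}\ \text{ on }[0,\ell],\qquad H_0=A_{\nu\varepsilon}^{-\phi(y)}\oplus B_{\nu\varepsilon}^{\phi(y)}\ \text{ on }J_{\nu\varepsilon},$$
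and let $a_0=\frac12(\log H_0)'$ and $T_0=T_{a_0}$. We call $J_1,\dots,J_4$ and the $J_{\nu\varepsilon}$ the \emph{pieces}.
\end{df}

On each piece, $a_0$ is a real function times a fixed Hermitian matrix. It vanishes near the ends of each piece, and on all of $J_1$ and $J_3$. It follows that $X=H_0^{1/2}$. The connections $a_0$ are uniformly smooth in $n$, and $\cond(a_0)\le\kappa_0$ for some $\kappa_0<\kappa$ independent of $n$. On $[0,\ell]$ this last bound uses $e^{1/2}<1+\sqrt2$.

\begin{lem}\label{lem:kernel}
For all large even $n$ there are corner matrices $Z$ and $\widehat G$ with
$$T_0Z=n^{-\theta}\widehat G,\qquad |G|\le C,\qquad |Z|\ge c,\qquad |Z|_{2q}\le C .$$
\end{lem}

\begin{proof}
Let $\Delta=\diag(j^{-\theta})_{j\le k}$. The idea is that on each group $\Delta$ is nearly a multiple of $\rho^\theta$.

The matrix $H_0^{-1}\widehat\Delta H_0$ is a corner matrix. Its corner is $e^{2\zeta}\Delta$ on $[0,\ell]$ and $A_{\nu\varepsilon}^\phi\Delta B_{\nu\varepsilon}^\phi$ on $J_{\nu\varepsilon}$. Averaging the latter over $\varepsilon$ removes the off-diagonal entries and leaves the diagonal unchanged. By \eqref{eq:colors}, the $j$th diagonal entry is $O(j^{-\theta})$.

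Suppose $j=j_\nu(l,i)\le k/M$. By \eqref{eq:colors}, the group of $j$ lies in $\{1,\dots,k\}$, and
$$j_\nu(l,i')^{-\theta}=j^{-\theta}(\rho_{i'}/\rho_i)^\theta+O(j^{-1-\theta}).$$
So the $j$th diagonal entry is $j^{-\theta}\rho_i^{-\theta}(A^\phi\rho^\theta B^\phi)_{ii}+O(j^{-1-\theta})$. As $\nu$ runs over $\ZZ/M$, the integer $j$ has color $i$ with frequency $\rho_i$. The average of the entry over $\nu$ is therefore
$$j^{-\theta}\Tr\big(A^\phi\rho^\theta B^\phi\rho^{1-\theta}\big)+O(j^{-1-\theta}).$$
After integration over $[0,1]$, the leading term is $j^{-\theta}g(\theta)=0$.

We have shown that $T_0\widehat\Delta=\widehat E_0+\widehat E_1$, where $E_0$ and $E_1$ are diagonal, $E_0$ has entries $O(j^{-1-\theta})$ and is supported on $j\le k/M$, and $E_1$ has entries $O(n^{-\theta})$. Put
$$Z=\widehat\Delta-T_0^{-1}\widehat E_0,\qquad G=n^\theta E_1 .$$
Since $T_0$ preserves corner matrices, $Z$ is one. Proposition \ref{prop:inverse} gives $|T_0^{-1}\widehat E_0|_2\le\kappa^2|E_0|_2\le C$. As $2q\theta>1$, we get $|Z|_{2q}\le C$.

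For $j\le k$, the first $j$ rows of $Z$ have Hilbert--Schmidt norm at least $j^{1/2-\theta}-C$ and at most $j^{1/2}|Z|$. Since $\theta<\frac12$, a large fixed $j$ gives $|Z|\ge c$.
\end{proof}

We now fill the empty pieces $J_1$ and $J_3$. The point is that a skew-Hermitian term does not change $X^*X$ in the continuum, whereas its sampled layers fail to be unitary at order $N^{-2}$. This lets us prescribe the discretization error without changing $T_0$.

For $i=1,3$, fix a smooth real function $\psi_i$ supported in the interior of $J_i$, with $\int\psi_i=0$ and $\int\psi_i^2=1$.

\begin{df}\label{df:data}
We use two kinds of initial data, each with a small parameter $\eta$.
\begin{itemize}
\item[(I)] The depth is $N=1/\eta$, and the data are the sample of $a_0+u$, where
$$u=\sqrt{-1}\,\big(\psi_1P_1^{1/2}+\psi_3P_3^{1/2}\big).$$
\item[(II)] The depth is $\infty$, and the data are $a_0+\frac12\eta\,(\psi_1^2P_1+\psi_3^2P_3)$.
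\end{itemize}
Here
$$P_1=\gamma I+3\Gamma_0-\tfrac12e^{-1/2}c_0(\widehat G+\widehat G^*),\qquad P_3=\gamma I+c_0(\widehat G+\widehat G^*),$$
where $c_0^{-1}=\frac32e^{1/2}-\frac12e^{-1/2}$, and $\Gamma_0=\int_0^1a_0^2\dd x$ in case (I) and $\Gamma_0=0$ in case (II). The constant $\gamma$ is independent of $n$ and large enough that $P_1,P_3\ge0$.
\end{df}

Let $\bar a(s)$ solve the \emph{free flow} $\dot{\bar a}=-2r(\bar a)$ with these initial data. This is \eqref{eq:flow} with $Q$ replaced by $0$, and it can be solved explicitly.

\begin{lem}\label{lem:free}
In both cases, for small $\eta$, for $0\le s\le1$, and for every matrix $Q$, we have $\|\bar a(s)\|\le C$ and
\begin{align}
|(T_{\bar a(s)}-T_0)Q|_q&\le C(s+\eta)|Q|_q,\label{eq:freeT}\\
\big|\Psi(\bar a(s))-\eta(\widehat G+2\gamma I)\big|&\le C\eta(s+\eta).\label{eq:freePsi}
\end{align}
\end{lem}

\begin{proof}
Let $t=e^{-4s}$. In case (I), each layer solves $\dot W=-2(W-W^{-*})$. The unitary factor in its polar decomposition stays fixed, and
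\begin{equation}\label{eq:polar}
W_p(s)^*W_p(s)=I+t\,\big(W_p(0)^*W_p(0)-I\big).
\end{equation}
In case (II), $\bar a(s)=t\bar a(0)$. In both cases $\bar a$ is bounded and $\|\bar a(s)-\bar a(0)\|\le Cs$. Adding $u$ to $a_0$ multiplies $X$ on the left by a unitary function, which is $I$ outside $J_1$ and $J_3$ because $\int\psi_i=0$. Hence $T_{a_0+u}=T_0$. Now \eqref{eq:freeT} follows from Lemma \ref{lem:lip}.

For \eqref{eq:freePsi}, let $Y_J$ be the product of the layers with $p/N$ in a piece $J$, or the transport across $J$ at depth $\infty$. Let $X_J$ be the ordered product of these over the earlier pieces. Within a piece all the matrices involved are normal and commute. Definition \ref{df:depth} therefore gives
$$\Psi(\bar a)=\sum_JX_J^{-1}\Psi_JX_J,$$
where $\Psi_J=\sum_{p/N\in J}\big(I-(W_p^*W_p)^{-1}\big)$ in case (I) and $\Psi_J=\int_J(\bar a+\bar a^*)$ in case (II). We claim that, for $i=1,3$,
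\begin{equation}\label{eq:slot}
\Psi_{J_i}=t\eta P_i+O(\eta^2),\qquad Y_{J_i}=I+\tfrac12t\eta P_i+O(\eta^2),
\end{equation}
and that on every other piece
\begin{equation}\label{eq:piece}
\Psi_J=2t\int_Ja_0+(t-4t^2)\,\eta\int_Ja_0^2+O(\eta^2),\qquad Y_J=\exp\Big(t\int_Ja_0\Big)+O(\eta),
\end{equation}
with the term in $a_0^2$ omitted in case (II).

In case (II) these are immediate. In case (I) we use that the Riemann sums of a smooth function with compact support in $(0,1)$ have error $O(\eta^2)$. On $J_1$ and $J_3$, equation \eqref{eq:polar} reads $W_p^*W_p=I+t\eta^2\psi_i^2P_i$. The unitary factors are $\exp(\sqrt{-1}\,\eta\psi_iP_i^{1/2})+O(\eta^3)$, and their product is $I+O(\eta^2)$. This proves \eqref{eq:slot}. On the other pieces the layers are positive and $W_p^2=I+2t\eta a_0+t\eta^2a_0^2$. Thus $I-W_p^{-2}=2t\eta a_0+(t-4t^2)\eta^2a_0^2+O(\eta^3)$, which proves \eqref{eq:piece}.

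It remains to add up the pieces. The integral of $a_0$ is $\frac12\Pi$ on $J_2$, is $-\frac12\Pi$ on $J_4$, and is $0$ on each $J_{\nu\varepsilon}$. Put $D=e^{t\Pi/2}$. Then $Y_{J_2}=D+O(\eta)$ commutes with $\Pi$, the integrals of $a_0^2$ over $J_2$ and $J_4$ are multiples of $\Pi$, and $X_{J_{\nu\varepsilon}}=I+O(\eta)$. The only terms of order one come from $J_2$ and $J_4$. Their sum is
$$t\,Y_{J_1}^{-1}Y_{J_2}^{-1}\big(\Pi-Y_{J_3}^{-1}\Pi Y_{J_3}\big)Y_{J_2}Y_{J_1}=-\tfrac12t^2\eta\,D^{-1}[\Pi,P_3]D+O(\eta^2).$$
So $\Psi(\bar a(s))=\eta\,\Gamma(t)+O(\eta^2)$, where
$$\Gamma(t)=(t-4t^2)\Gamma_0+tP_1+D^{-1}\big(tP_3-\tfrac12t^2[\Pi,P_3]\big)D .$$
We have $[\Pi,\widehat G]=-\widehat G$ and $[\Pi,\widehat G^*]=\widehat G^*$. At $t=1$ the last term is therefore
$$\gamma I+c_0\big(\tfrac32e^{1/2}\widehat G+\tfrac12e^{-1/2}\widehat G^*\big).$$
By the choice of $P_1$ and $c_0$, we get $\Gamma(1)=\widehat G+2\gamma I$. Since $\Gamma(t)=\Gamma(1)+O(s)$, this proves \eqref{eq:freePsi}.
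\end{proof}

\section{The behavior of the flows on the examples}\label{s5}

Lemmas \ref{lem:kernel} and \ref{lem:free} suggest that $Q$ is close to $\eta n^\theta Z$. We must show that this stays true while the connection moves a distance of order one. An estimate in operator norm will not do it, since $T_0^{-1}$ would amplify the errors as much as the main term. Instead we use that $Z$ is bounded in $|\cdot|_{2q}$. Errors quadratic in $Z$ are then bounded in $|\cdot|_q$, where $T_0^{-1}$ is bounded. Put
$$\Lambda=\eta n^\theta,\qquad L=n^{1/q-\theta}\ge1 .$$

\begin{prop}\label{prop:main}
There is $\delta>0$ such that the following holds for all large even $n$ and all $0<\eta\le\delta/L$. In either case of Definition \ref{df:data}, the solution of \eqref{eq:flow} exists up to the time $s_*=\delta\min(\Lambda^{-1},L^{-1})$. At $x=0$ and for $0\le s\le s_*$, it satisfies
$$|\dot a|\ge c\Lambda,\qquad |a+a^*|\ge c\Lambda s,\qquad |a|\le C\Lambda s .$$
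\end{prop}

\begin{proof}
The constants in this proof do not depend on $\delta$. Let $Z_1=Z+2\gamma n^{-\theta}I$. Since $T_0I=I$, Lemma \ref{lem:kernel}, Proposition \ref{prop:inverse} and $2q\theta>1$ give
$$\Lambda T_0Z_1=\eta(\widehat G+2\gamma I),\qquad |Z_1|_{2q}\le C,\qquad |Z_1|_q\le CL .$$
Write $a=\bar a+b$ and $Q=\Lambda(Z_1+E)$. Suppose that $\|b\|\le1$ and $|E|_q\le1$ up to a time $s\le s_*$. We have $b(0)=0$ and
$$\dot b=2\Phi_aQ-2\big(r(a)-r(\bar a)\big).$$
Lemma \ref{lem:lip} and Gronwall's inequality give
\begin{equation}\label{eq:b}
\|b\|\le\|b\|_{2q}\le C\Lambda s\le C\delta,\qquad \|b\|_q\le C\Lambda Ls\le C\Lambda\delta .
\end{equation}
With \eqref{eq:freeT}, this shows that $T_a$ is within $C\delta$ of $T_0$ in the norm induced by $|\cdot|_q$. Since $1/q>\alpha(\kappa)$, the inverse $T_a^{-1}$ is bounded by $C$ in that norm once $\delta$ is small.

The equation $T_aQ=\Psi(a)$ can be written as
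\begin{align*}
T_aE={}&\Lambda^{-1}\big(\Psi(a)-\Psi(\bar a)\big)+\Lambda^{-1}\big(\Psi(\bar a)-\Lambda T_0Z_1\big)\\
&-(T_{\bar a}-T_0)Z_1-(T_a-T_{\bar a})Z_1 .
\end{align*}
We estimate the four terms in $|\cdot|_q$. The first is at most $C\Lambda^{-1}\|b\|_q\le C\delta$. By \eqref{eq:freePsi}, the second is at most $C\Lambda^{-1}n^{1/q}\eta(s+\eta)=CL(s+\eta)\le C\delta$. By \eqref{eq:freeT}, the third is also at most $CL(s+\eta)$. By Lemma \ref{lem:lip} with $q_1=q_2=2q$, the fourth is at most $C\|b\|_{2q}|Z_1|_{2q}\le C\delta$. Hence $|E|_q\le C\delta$.

At $s=0$ we have $b=0$, so this estimate holds there with no prior assumption on $E$. If $C\delta<1$, both assumed bounds are strictly improved. By continuity the solution exists, and the bounds hold, up to $s_*$.

The functions in Definition \ref{df:data} vanish on a fixed neighborhood of $x=0$. So for small $\delta$ we have $\bar a=0$ and $a=b$ at $x=0$. At that point $\Phi_aQ$ equals $W_1^{-*}Q=Q+O(\eta|Q|)$ in case (I) and $Q$ in case (II), while $r(a)=O(\Lambda s)$ by \eqref{eq:b}. Thus, at $x=0$,
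$$\dot a=2\Lambda\big(Z+O(\delta+n^{-\theta})\big).$$
Because $Z$ is a corner matrix, $|Z+Z^*|=|Z|\ge c$. Take $\delta$ small and $n$ large, and integrate in $s$.
\end{proof}

To reach other widths we take the direct sum with a zero connection. The flows respect direct sums, by the uniqueness of $Q$ in \eqref{eq:flow}. The bounds on the condition number are also kept, since the spectral bounds we used for $H_0$ allow the eigenvalue $1$.

\begin{thm}\label{thm:depth}
Let $\kappa>1+\sqrt2$ and $0<\beta<\alpha(\kappa)$. There are $c>0$ and a uniformly smooth family of connections $a=h+u$ of width $n$, indexed by all large $n$ and $N$, with $h$ Hermitian and $u$ skew-Hermitian, such that the following hold.
\begin{itemize}
\item[(a)] The solution of \eqref{eq:PU} is $a(s)=e^{-4s}h+u$. For all $s\ge0$ it has $\cond(a(s))\le\kappa$ and vanishes on $[0,1/N]$.
\item[(b)] At some time $s\le1$, the solution of \eqref{eq:finite} with $W_p(0)=I+\frac1Na(\frac pN)$ satisfies
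$$\min\big(N|W_1-I|,\ N|W_1^*W_1-I|\big)\ \ge\ c\min(1,\,n^\beta/N).$$
\item[(c)] For $N\ge n^\beta$ the connection does not depend on $N$.
\end{itemize}
\end{thm}

\begin{proof}
Let $n_1$ be the largest even integer not exceeding $\min(n,N^{1/\beta})$. Take $h=a_0$ and $u$ as in case (I) at width $n_1$, and extend them by zero to width $n$. This gives (c).

Let $t=e^{-4s}$. The connection $ta_0+u$ has transport $I$ across $J_1$ and $J_3$, and it has $X^*X=H_0^{\,t}$. So its condition number is at most $\kappa$. The pieces $J_2$ and $J_4$ contribute $t\Pi$ and $-t\Pi$ to $\Psi$, and the others contribute $0$. Hence $Q=0$, and the velocity in \eqref{eq:flow} is $-4ta_0$. This proves (a).

We have $N\ge n_1^\beta$. By \eqref{eq:exps}, Proposition \ref{prop:main} applies at width $n_1$ with $\eta=1/N$ once $n_1$ is large. Moreover
$$\Lambda s_*=\delta\min\big(1,\ n_1^{2\theta-1/q}/N\big)\ge c\min(1,\,n^\beta/N).$$
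At $x=0$ the solution of depth $N$ has $N(W_1-I)=a$ and $N(W_1^*W_1-I)=a+a^*+a^*a/N$. At time $s_*$ the last term is $O(\Lambda s_*/N)$. So the proposition gives (b).
\end{proof}

On $0\le s\le1$ these continuum solutions satisfy the hypotheses of Theorem \ref{thm:upper}(b), with one $R$ for all $n$ and $N$. The upper and lower bounds therefore concern the same class of solutions. The estimate for $W_1^*W_1$ shows that the error is visible in the singular values of a layer, so no unitary gauge transformation removes it. Writing complex entries as real $2\times2$ blocks gives real examples of twice the width.

\begin{thm}\label{thm:speed}
Let $\kappa>1+\sqrt2$ and $0<\beta<\alpha(\kappa)$. There are $c>0$ and a uniformly smooth family of Hermitian connections with $\cond(a)\le\kappa$, one for each large $n$, for which the solution of \eqref{eq:PU} has $\|\dot a\|\ge n^\beta$ at $s=0$. The value of $a+a^*$ at $x=0$ starts at zero and has norm at least $c$ at some time $s\le n^{-\beta}$.
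\end{thm}

\begin{proof}
Use case (II) with $\eta=\delta/L$, adding one zero row and column if $n$ is odd. Since $\eta\to0$, the condition number is at most $\kappa_0+O(\eta)\le\kappa$. Now $\Lambda=\delta n^{2\theta-1/q}$, and \eqref{eq:exps} gives $\Lambda/n^\beta\to\infty$ and $n^\beta\ge L$. So $s_*=\delta/\Lambda\le n^{-\beta}$ and $\Lambda s_*=\delta$ for large $n$. Apply Proposition \ref{prop:main}.
\end{proof}

The linear system for $(v,\tau)$ in \eqref{eq:PU} makes sense when matrices are replaced by bounded operators on $\ell^2$. The proof of Proposition \ref{prop:form} still identifies its solutions with the bounded solutions $Q$ of $T_aQ=\Psi(a)$.

\begin{cor}\label{cor:infinite}
Let $\kappa>1+\sqrt2$. Among smooth connections with values in the bounded operators on $\ell^2$ and with $\cond(a)\le\kappa$, there is one for which this system has no solution, and one for which it has infinitely many.
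\end{cor}

\begin{proof}
For the first, take the direct sum over large even $n$ of the connections of Theorem \ref{thm:speed}. Their derivative bounds and the spectral bounds on $X^*X$ are uniform in $n$. The diagonal blocks of a bounded $Q$ would solve the finite equations, whose unique solutions have norms tending to infinity.

For the second, take $k=\infty$ in Definition \ref{df:base}, so that $\Psi(a_0)=0$. The proof of Lemma \ref{lem:kernel} gives $T_0\widehat\Delta=\widehat E_0$ with $E_0$ Hilbert--Schmidt. Since $T_0\ge\kappa^{-2}$ on Hilbert--Schmidt operators, there is one such operator $Q_0$ with $T_0Q_0=\widehat E_0$. But $\Delta$ is not Hilbert--Schmidt, because $\theta<\frac12$. So $\widehat\Delta-Q_0$ is a nonzero bounded element of the kernel of $T_0$.
\end{proof}

We close with the second vector field of \cite{PU}. Split any connection as $a=h+u$ into its Hermitian and skew-Hermitian parts, write $\nabla\tau=\tau'-[u,\tau]$, and let $\omega=2\nabla h$ be the moment map. Lemma 4.10 of \cite{PU} states that
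$$\nabla^2\tau+[h,[\tau,h]]=-2\omega,\qquad \tau(0)=\tau(1)=0,$$
has a unique Hermitian solution $\tau\in H^2$, depending smoothly on $a\in H^1$, and that the flow $\dot h=\nabla\tau$, $\dot u=[\tau,h]$ has $\dot\omega=-4\omega$. This is the same decay as for \eqref{eq:PU}.

\begin{prop}\label{prop:other}
If $\|a\|+\int_0^1|a'|\le R$, this vector field has norm at most $C(R)$ at every width.
\end{prop}

\begin{proof}
By density we may assume that $a$ is smooth. Conjugating by the unitary solution of $U'+Uu=0$, $U(0)=I$, turns $\nabla$ into $\frac{\mathrm d}{\mathrm dx}$ and preserves norms. Let $w''=-2|\omega|-1$ and $w(0)=w(1)=0$. Since $\int|\omega|\le C(R)$, we have $0\le w\le C(R)$.

Suppose that the maximum of $\xi^*\tau(x)\xi-w(x)$, over $x$ and unit vectors $\xi$, is positive. It is attained at an interior point, with $\xi$ an eigenvector for the largest eigenvalue $\lambda$ of $\tau(x)$. There $\xi^*\tau''\xi\le w''$, and
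$$\xi^*[h,[\tau,h]]\xi=2(h\xi)^*(\tau-\lambda I)(h\xi)\le0 .$$
The equation gives $-2\xi^*\omega\xi\le-2|\omega|-1$, which is impossible. The same argument applies to $-\tau$, so $|\tau|\le w$. The equation then bounds $\int|\tau''|$ by $C(R)$. Since $\int\tau'=0$, we conclude that $\|\tau'\|\le C(R)$.
\end{proof}

\end{document}
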